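# A Shifted-Cone Branch-and-Bound Algorithm for Reverse Convex Programs of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs with $m$ linear constraints and one reverse convex constraint $g(x)\ge0$ in $r$ variables. The conical algorithm of Nagai and Kuno finds, in finitely many iterations, an $\epsilon$-feasible solution that costs no more than the optimum. We obtain the same guarantee, with an explicit bound, by translating cones instead of subdividing them. If the starting vertex is nondegenerate, our algorithm uses $r^{O(WV(\Lambda/\epsilon)^2\log m)}$ linear programs and oracle calls. Here $V\le W$ are widths of the linear system, computable by linear programming, and $\Lambda\ge\epsilon$ bounds the radial slope of $g$. For bounded $W$ and $\Lambda/\epsilon$ this is quasi-polynomial, with no smoothness assumed, whereas the conical algorithm can need exponentially many cones when $W=2$. We also give a bound for degenerate problems. For $\Lambda=1$, $\epsilon\le1/10$, $W\ge2$ and sufficiently large $m$ and $r$, the exponent is optimal up to a constant factor in the oracle model.

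**Key words and phrases.** reverse convex program, global optimization, branch-and-bound algorithm, discrepancy, oracle complexity.

## 1 Introduction

A linear program with an additional reverse convex constraint (LPARC) minimizes a linear function over $F\setminus G$, where $F$ is a polyhedron and $G=\{x\in\mathbb R^r\mid g(x)<0\}$ for a convex function $g$. Even finding a feasible point amounts to deciding whether the maximum of $g$ over $F$ is nonnegative. The class therefore contains the decision versions of concave minimization and of disjoint bilinear programming. In the latter case $g$ is the value function of a second linear program, so it is nonsmooth and can have exponentially many pieces.

Hillestad and Jacobsen [11] solved LPARC by searching along edges. Conical algorithms go back to Tuy [20], and later work established their convergence under various subdivision rules [13, 16]. Nagai and Kuno [18] added a surrogate bound to the conical algorithm for LPARC. Their main theorem, recalled as Theorem 3.1 below, gives finite termination for each tolerance $\epsilon>0$, with no estimate of the number of iterations.

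The worst-case estimates known to us for general $g$ have an exponent that grows linearly with $r$ or with the number $m$ of rows. With $n$ variables there can be $n^{\Omega(m)}$ edges. Low-rank approximation schemes [9, 17] and convex coverings [2] lead to bounds of the form $\epsilon^{-O(r)}$. Quasi-polynomial bounds have been obtained by enumerating sparse points [1, 15], for bilinear functions [5] and for polynomials of fixed degree [6, 8], with additive errors scaled to the size of the function. For such special functions those methods can be faster than ours.

We prove that, for an arbitrary convex $g$, the exponent is controlled by two widths $V\le W$ of the linear system. Let $\Lambda\ge\epsilon$ bound the slope of $g$ along rays from the starting vertex. If that vertex is nondegenerate, the conclusion of Nagai and Kuno's theorem can be reached with

$$r^{O(WV(\Lambda/\epsilon)^2\log m)}\tag{1.1}$$

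linear programs and oracle calls. Theorem 4.2 gives the precise bound and covers degenerate problems as well. We then show, for $\Lambda=1$, that:

- the exponent in (1.1) is optimal up to a constant factor if $\epsilon\le1/10$, $W\ge2$, and $m$ and $r$ are large enough (Theorem 5.2);
- under Gap-ETH, for fixed parameters with a large enough exponent, this remains true for explicitly given piecewise linear $g$ (Theorem 5.3);
- for $\epsilon\le1/2$, every packing polytope of width $W$ requires at least $e^{W/33}/20-1$ oracle calls (Theorem 5.4).

The improvement concerns large $r$ and $m$. If $r$ is fixed and $\epsilon\to0$, covering methods remain better.

Section 2 defines the parameters. Section 3 reviews the conical algorithm and shows that it can take exponential time at width two. Section 4 presents the new algorithm, and Section 5 contains the lower bounds.

## 2 Problem settings

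We work with the formulation of [18]:

$$\left|\begin{array}{ll}\text{minimize}&c^{\mathsf T}x\\ \text{subject to}&Ax+Dy=b,\quad (x,y)\ge0,\quad g(x)\ge0.\end{array}\right.\tag{2.1}$$

There are $m$ equations, $x\in\mathbb R^r$, $y\in\mathbb R^{n-r}$, and $g:\mathbb R^r\to\mathbb R$ is convex. Let $F$ be the projection onto the $x$-space of the polyhedron defined by the linear constraints. As in [18], we assume that $F$ is bounded, that the origin belongs to $F$ and minimizes $c^{\mathsf T}x$ there, and that $g(0)<0$. We do not need $G$ to be bounded.

A point $(x,y)$ is *$\epsilon$-feasible* if it satisfies the linear constraints exactly and $g(x)\ge-\epsilon$. An *oracle call* either evaluates $g$ at a point or returns the intersection of a line with $G$. The conical algorithm uses the same two operations.

Choose a vertex $y^\circ$ of $\{y\ge0\mid Dy=b\}$, and suppose that it has $m-s$ positive components. We call the problem *nondegenerate* if $s=0$. Pivot on these components and scale them to one. They become the slacks of $m-s$ inequalities with right-hand side one, and the other $s$ equations have right-hand side zero.

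If $s>0$, we make two further changes. First, every component of $y$ that occurs in the $s$ homogeneous equations is moved into $x$, with cost zero and no influence on $g$. Second, we append a row $e^{\mathsf T}x/M\le1$, where $e$ is the all-ones vector and $M$ exceeds $e^{\mathsf T}x$ at all basic feasible solutions. Since $F$ is bounded, this does not change the projection onto the original variables $x$.

Problem (2.1) has now become

$$\left|\begin{array}{ll}\text{minimize}&c^{\mathsf T}x\\ \text{subject to}&\bar Ax+\bar Dy\le e,\quad Ex=0,\quad (x,y)\ge0,\quad g(x)\ge0,\end{array}\right.\tag{2.2}$$

where $\bar A\in\mathbb R^{p\times q}$, $E\in\mathbb R^{s\times q}$, $p\le m+1$ and $r\le q\le n$. In the nondegenerate case $p=m$ and $q=r$. From now on $F$ and $G$ denote the corresponding subsets of $\mathbb R^q$.

The set $F$ is still bounded. No column of $\bar A$ is zero: for $s>0$ this follows from the appended row, and for $s=0$ from the boundedness of $F$. Put $a_j=\max_i|\bar A_{ij}|>0$, and define the *width* and the *row width* by

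$$W=\max\Big\{1,\ \max_{x\in F}\sum_j a_jx_j\Big\},\qquad V=\max\Big\{1,\ \max_i\max_{x\in F}\sum_j\frac{\bar A_{ij}^2}{a_j}x_j\Big\}.$$

These numbers are found by $p+1$ linear programs, are unchanged when variables are rescaled, and satisfy $1\le V\le W$.

The only information about $g$ that enters our bound is a number $\Lambda\ge\epsilon$ such that

$$g'(v;v)\le\Lambda\quad\text{for all }v\in2F\text{ with }g(v)=0,$$

where $g'$ is the directional derivative. Such a number exists because $g$ is Lipschitz on bounded sets, and the algorithm does not need to know it. If $g+1$ is positively homogeneous of degree $d$, then $g'(v;v)=d$ at these points, in any dimension.

**Example 2.1.** For packing constraints, meaning $s=0$ and $\bar A,\bar D\ge0$, we have $\bar A_{ij}^2/a_j\le\bar A_{ij}$ and hence $V=1$. If $\bar A$ is a 0–1 matrix, then $W$ is its fractional packing number.

**Example 2.2.** The test problems of [18] have $s=0$ and $\Lambda=2$. In their first $m-1$ rows, the entries are zero with probability about $1/2$ and otherwise random in $[-2,8]$. Model these entries as independent, zero with probability $1/2$, and otherwise uniform. Their mean is then $3/2$. By Hoeffding's inequality, all column averages over these rows are at least one with probability at least $1-ne^{-(m-1)/200}$. In that event, averaging the rows gives $e^{\mathsf T}x\le1$ on $F$, so $W\le8$.

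## 3 Overview of the conical algorithm

The algorithm of [18] subdivides the nonnegative orthant into simplicial cones with apex at the origin. For a cone $\Delta$, let $v_1,\dots,v_r$ be the points where its edges leave $G$. Two lower bounds are computed.

- The *linear programming bound* minimizes $c^{\mathsf T}x$ over the points $\sum_i\lambda_iv_i\in F$ with $\lambda\ge0$ and $e^{\mathsf T}\lambda\ge1$.
- The *surrogate bound* minimizes $c^{\mathsf T}x$ over $(\Delta\cap H)\setminus G$, where $H\supset F$ is given by one aggregated inequality.

The cone is discarded if the linear program has an $\epsilon$-feasible optimal solution, or if one of the bounds reaches the value of the incumbent. Otherwise it is bisected.

**Theorem 3.1** (Nagai and Kuno [18, Theorem 4.2]). *Suppose also that $F$ and $G$ in (2.1) are bounded and have interior points. For $\epsilon>0$, the conical algorithm stops after finitely many iterations with an $\epsilon$-feasible solution whose cost is at most that of every feasible solution.*

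Small width does not make this algorithm fast, however the cones are divided.

**Proposition 3.2.** *For every even $r$ there is a nondegenerate instance with $m=2$, $W=2$ and $V=\Lambda=1$ on which the conical algorithm generates at least $(4/3)^{r/2}$ cones. This holds for all $\epsilon\le1/10$, all subdivision rules and all choices of $H$.*

*Proof.* Split the indices into halves $I$ and $J$, and write $x(I)=\sum_{i\in I}x_i$. Let $c=e$ and

$$F=\{x\ge0\mid x(I)\le1,\ x(J)\le1\},\qquad g(x)=\max\{\tfrac45\|x_I\|_1,\ \tfrac45\|x_J\|_1,\ \tfrac12\|x\|_1\}-1.$$

The optimal value is $2$, and every $\epsilon$-feasible point costs at least $9/5$.

Normalize the generators of each cone by $e^{\mathsf T}w=1$. Suppose that a cone has generators $w,w'$ with $w(I)\ge3/4$ and $w'(J)\ge3/4$. Their rays leave $G$ at points $v,v'$ of cost at most $5/3$. The segment $[v,v']$ contains a point with $x(I)=x(J)\le5/6$, and this point lies in $F$. Hence the linear programming bound is at most $5/3$. Every halfspace containing $F$ contains $v$ or $v'$, so the surrogate bound is also at most $5/3$. Such a cone is never discarded.

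Up to exchanging $I$ and $J$, all generators of a discarded cone therefore satisfy $w(I)\le3/4$. The cone covers the fraction $|\det[w_1,\dots,w_r]|$ of the standard simplex. By multilinearity, this fraction is largest when each column has the form $e_j$ or $(3e_i+e_j)/4$, with $i\in I$ and $j\in J$.

Multiply the rows in $I$ by $4/3$ and those in $J$ by $4$. The columns become $4e_j$ or $e_i+e_j$. A nonsingular matrix has at most $r/2$ columns of the first kind, and a matrix with columns $e_j$ and $e_i+e_j$ is totally unimodular. The fraction is thus at most $(3/4)^{r/2}(1/4)^{r/2}4^{r/2}=(3/4)^{r/2}$. At termination the discarded cones cover the simplex, which proves the claim. □

## 4 Shifted cones and the proposed algorithm

We keep the directions of the initial cone and move its apex. For $0<\delta\le1$, let

$$h=\frac{\delta^2}{12V\ln p+(4s+6)\delta},\tag{4.1}$$

and for $\nu\in\mathbb Z_+^q$ define

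$$\Delta(\nu)=\{x\in\mathbb R^q\mid Ex=0,\ \ x_j\ge h\nu_j/a_j\ \ (j=1,\dots,q)\}.$$

If $s=0$, this is a translate of the orthant and has $r$ edges. In general, an edge is determined by the set of coordinates that exceed their lower bounds along it. This set has between $1$ and $s+1$ elements, so there are at most $q^{s+1}$ edges. Translated orthants also appear in monotonic optimization [21], but we assume no monotonicity here.

The next proposition rounds any feasible point onto an edge of some $\Delta(\nu)$. It preserves the cost and the reverse convex constraint exactly.

The method of proof comes from discrepancy theory, whose link with sparse approximation is developed in [19]. A potential with a variance term and a trace estimate of the kind below are used in [3, 14], and concave estimators are used for rounding in [10]. We minimize such a potential over the reverse convex set itself. This works because, from any point outside $G$, at least one of two opposite moves stays outside $G$.

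**Proposition 4.1.** *For every $x^\dagger\in F\setminus G$ there are $\nu\in\mathbb Z_+^q$ and a point $\hat x$ on an edge of $\Delta(\nu)$ such that*

$$\hat x\in(1+\delta)F,\qquad g(\hat x)\ge0,\qquad c^{\mathsf T}\hat x=c^{\mathsf T}x^\dagger.$$

*Proof.* Write $a_jx_j^\dagger/h=\nu_j^\dagger+t_j^\dagger$, with $\nu_j^\dagger$ an integer and $0\le t_j^\dagger<1$. For $t\in[0,1]^q$, define $x(t)$ by $x(t)_j=h(\nu_j^\dagger+t_j)/a_j$. With $\hat A_{ij}=\bar A_{ij}/a_j\in[-1,1]$ we have

$$\big(\bar A(x(t)-x^\dagger)\big)_i=h\sum_j\hat A_{ij}(t_j-t_j^\dagger).\tag{4.2}$$

Let $\mathcal K$ be the set of $t\in[0,1]^q$ that satisfy $g(x(t))\ge0$ and the $s+1$ equations

$$Ex(t)=0,\qquad c^{\mathsf T}x(t)=c^{\mathsf T}x^\dagger.\tag{4.3}$$

This set is compact and contains $t^\dagger$. Put $\mu=\delta/(2V)\le1/2$ and $\lambda=\mu/3$, and define

$$\varphi_i(t)=\sum_j\hat A_{ij}(t_j-t_j^\dagger)+\mu\sum_j\hat A_{ij}^2\,t_j(1-t_j),\qquad\Phi(t)=\sum_{i=1}^p\exp(\lambda\varphi_i(t)).$$

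Let $\bar t$ minimize $\Phi$ on $\mathcal K$, and let $J=\{j\mid0<\bar t_j<1\}$.

We first show that $|J|\le2s+3$. Suppose otherwise. Let $Y$ be the space of directions $d$ that are supported on $J$, preserve (4.3), and satisfy $\nabla\Phi(\bar t)^{\mathsf T}d=0$. Then $\dim Y\ge|J|-s-2\ge|J|/2>0$. Set

$$\pi_i=\exp(\lambda\varphi_i(\bar t)),\qquad\rho_j=\sum_i\pi_i\hat A_{ij}^2>0,\qquad Q(d)=\sum_i\pi_i\big(\nabla\varphi_i(\bar t)^{\mathsf T}d\big)^2.$$

Differentiating twice gives

$$d^{\mathsf T}\nabla^2\Phi(\bar t)\,d=\lambda^2Q(d)-2\lambda\mu\sum_j\rho_jd_j^2.$$

Give $\mathbb R^J$ the inner product $\sum_j\rho_jd_jd_j'$. Since $|\partial_j\varphi_i|\le(1+\mu)|\hat A_{ij}|\le\frac32|\hat A_{ij}|$, the trace of $Q$ in this inner product is at most $\frac94|J|$. As $Q$ is positive semidefinite, its trace on $Y$ is no larger. Hence some unit vector $d\in Y$ has $Q(d)\le9/2$, and

$$d^{\mathsf T}\nabla^2\Phi(\bar t)\,d\le\tfrac92\lambda^2-2\lambda\mu=-\tfrac12\lambda\mu<0.$$

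For small $\tau>0$, both points $\bar t\pm\tau d$ lie in the cube, satisfy (4.3), and have a smaller value of $\Phi$ than $\bar t$. By convexity, one of them satisfies $g(x(\bar t\pm\tau d))\ge g(x(\bar t))\ge0$ and so belongs to $\mathcal K$. This contradicts the choice of $\bar t$.

Next we bound the error at $\bar t$. Since $t_j^\dagger\le a_jx_j^\dagger/h$, the definition of $V$ gives $\varphi_i(t^\dagger)\le\mu V/h=\delta/(2h)$. From $\Phi(\bar t)\le\Phi(t^\dagger)$ we obtain

$$\varphi_i(\bar t)\le\frac{\ln p}{\lambda}+\frac{\delta}{2h}\qquad(i=1,\dots,p).$$

The second sum in $\varphi_i$ is nonnegative, so (4.2) yields

$$\bar A(x(\bar t)-x^\dagger)\le\Big(\frac{6hV\ln p}{\delta}+\frac\delta2\Big)e.\tag{4.4}$$

Now consider the polytope of points $t\in[0,1]^q$ that satisfy (4.3) and agree with $\bar t$ outside $J$. The convex function $g(x(t))$ attains its maximum there at a vertex $\hat t$. Put $\hat x=x(\hat t)$, so that $g(\hat x)\ge0$. Passing from $\bar t$ to $\hat t$ changes each component of (4.2) by at most $(2s+3)h$. By (4.1) and (4.4),

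$$\bar A(\hat x-x^\dagger)\le\delta e.$$

If $y^\dagger\ge0$ certifies $x^\dagger\in F$, then $\bar A\hat x+\bar Dy^\dagger\le(1+\delta)e$. Together with $E\hat x=0$ and $\hat x\ge0$, this shows $\hat x\in(1+\delta)F$.

Finally, put $\nu=\nu^\dagger+\lfloor\hat t\rfloor$, and let $\hat J$ be the set of fractional coordinates of $\hat t$. Because $\hat t$ is a vertex, the columns indexed by $\hat J$ of the matrix with rows $E$ and $c^{\mathsf T}$ are linearly independent. The smallest face of $\Delta(\nu)$ containing $\hat x$ therefore has dimension $|\hat J|-\operatorname{rank}E_{\hat J}\le1$. The polyhedron $\Delta(\nu)$ is pointed and has the nonzero recession direction $x^\dagger$, so each of its vertices lies on an edge. Thus $\hat x$ lies on an edge. □

It remains to search the edges. An edge $L$ meets $(1+\delta)F$ in a segment, possibly empty, whose endpoints $x',x''$ are found by two linear programs. Suppose $c^{\mathsf T}x'\le c^{\mathsf T}x''$. If $x'\notin G$, then $x'$ is a cheapest point of the segment outside $G$. If both endpoints lie in $G$, so does the whole segment. In the remaining case, the point where the segment leaves $G$ is a cheapest one. Three oracle calls therefore suffice for each edge.

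For $\nu\ne0$, let $\operatorname{last}(\nu)$ be the largest index with $\nu_j>0$, and put $\operatorname{last}(0)=1$. The children of $\nu$ are the vectors $\nu+e_j$ with $j\ge\operatorname{last}(\nu)$. This makes $\mathbb Z_+^q$ a tree with root $0$, in which the sets $\Delta(\nu)$ decrease along every path.

```
algorithm Shifted_BB
begin
  compute V;  δ := 1;
  repeat
    define h by (4.1);  N := {0};  ẑ := +∞;
    while N ≠ ∅ do begin
      remove some ν from N;
                                        /* bounding operation */
      ζ := min{ cᵀx | x ∈ Δ(ν) ∩ (1+δ)F }   (+∞ if the set is empty);
      if ζ < ẑ then begin
        for each edge L of Δ(ν) do begin
          find a cheapest point x of (L ∩ (1+δ)F) \ G, if there is one;
          if x exists and cᵀx < ẑ then begin x̂ := x;  ẑ := cᵀx end
        end;
                                        /* branching operation */
        add the children of ν to N
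      end
    end;
    if ẑ = +∞ then report that (2.1) is infeasible and stop;
    x* := x̂/(1+δ);  δ := δ/2
  until g(x*) ≥ −ε;
  return x* and a vector y* certifying x* ∈ F
end;
```

**Theorem 4.2.** *Let $\epsilon>0$, let $\Lambda\ge\epsilon$ be as in Section 2, and put*

$$K=96\,WV\Big(\frac\Lambda\epsilon\Big)^2\ln p+(16s+24)\,W\,\frac\Lambda\epsilon+1.$$

*Under any selection rule, algorithm Shifted_BB stops after examining at most $2(q+1)^K$ sets $\Delta(\nu)$, each with $O(q^{s+1})$ linear programs and oracle calls. It either reports correctly that (2.1) is infeasible, or returns an $\epsilon$-feasible solution $(x^*,y^*)$ with $c^{\mathsf T}x^*\le c^{\mathsf T}x$ for every feasible $(x,y)$.*

*In particular, for nondegenerate problems with $m,r\ge2$, the number of linear programs and oracle calls is bounded by (1.1).*

*Proof.* Consider one round of the repeat loop. A vector $\nu$ receives children only if $\Delta(\nu)$ meets $(1+\delta)F$. For a point $x$ in this intersection, $h\,e^{\mathsf T}\nu\le\sum_ja_jx_j\le2W$. Every generated vector therefore satisfies $e^{\mathsf T}\nu\le k(\delta)$, where

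$$k(\delta)=\Big\lfloor\frac{2W}h\Big\rfloor+1=\Big\lfloor\frac{24WV\ln p}{\delta^2}+\frac{(8s+12)W}\delta\Big\rfloor+1.$$

No vector is generated twice, so the round examines at most $(q+1)^{k(\delta)}$ sets.

Suppose that the problem has optimal value $z$. Apply Proposition 4.1 to an optimal solution. We obtain a vector $\nu$ and a point of cost $z$ in $(1+\delta)F\setminus G$. This point lies on an edge of $\Delta(\nu)$, and it belongs to $\Delta(\nu')$ for every $\nu'$ on the path from $0$ to $\nu$. If some $\nu'$ on the path fails the test $\zeta<\hat z$, then $\hat z\le\zeta\le z$ at that moment. Otherwise the edge is searched. In both cases the round ends with $\hat z\le z$, so infeasibility is never reported wrongly.

The point $x^*=\hat x/(1+\delta)$ lies in $F$, where the objective is nonnegative. Hence $c^{\mathsf T}x^*\le c^{\mathsf T}\hat x\le z$.

We next show that $g(x^*)\ge-\Lambda\delta$, whether or not the problem is feasible. We may assume $g(x^*)<0$. Since $g(\hat x)\ge0$, there is a point $v\in[x^*,\hat x]\subset2F$ with $g(v)=0$. Then $x^*=(1-\tau)v$ for some $0<\tau\le\delta$, and convexity gives

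$$g(x^*)\ge g(v)-\tau g'(v;v)\ge-\Lambda\delta.$$

The algorithm therefore stops no later than the first round with $\delta\le\epsilon/\Lambda$. Every round it performs has $\delta>\epsilon/(2\Lambda)$, and thus $k(\delta)\le K$. The integers $k(\delta)$ increase strictly from round to round, so the total number of sets is at most $2(q+1)^K$. The work per set follows from the edge count and the edge search described above. □

With depth-first selection, only $O(qK)$ vectors are stored at any time. On the instances of Proposition 3.2, the work is polynomial in $r$ for each fixed $\epsilon$.

## 5 Lower bounds

Throughout this section, $F=\{x\ge0\mid\bar Ax\le e\}$ is bounded and $c=e$. We call $g$ *admissible* if it is convex and piecewise linear, $g+1$ is positively homogeneous of degree one, $G$ is bounded, and $F\setminus G\ne\emptyset$. These instances are nondegenerate, have $\Lambda=1$, and satisfy all assumptions of Theorem 3.1.

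We say that an algorithm *solves* $F$ if, for every admissible $g$, it returns an $\epsilon$-feasible solution with probability at least $2/3$. The algorithm may be randomized, it knows $\bar A$, and no condition is placed on the cost of its output.

The following lemma is a form of the standard argument that hides a small modification of a convex body from an oracle (compare [4]).

**Lemma 5.1.** *Let $0<\epsilon<1$, let $\mathcal U$ be a set of $N$ vectors, and let $1\le t\le N$. Suppose that*

1. *$\max_{x\in F}u^{\mathsf T}x\ge1$ for every $u\in\mathcal U$;*
2. *$\max_{x\in F}\bar u^{\mathsf T}x<1-\epsilon$ whenever $\bar u$ is the mean of $t$ distinct members of $\mathcal U$.*

*Then every algorithm that solves $F$ makes at least $N/(5t)-1$ oracle calls in the worst case.*

*Proof.* Let $g_0(x)+1$ be the maximum of $\eta\|x\|_1$ and all the functions $\bar u^{\mathsf T}x$ in condition 2. Choose $\eta>0$ so small that $g_0<-\epsilon$ on $F$. For $u\in\mathcal U$, put $g_u(x)=\max\{g_0(x),u^{\mathsf T}x-1\}$. Each $g_u$ is admissible by condition 1.

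At any point $x$, fewer than $t$ members $u$ satisfy $g_u(x)\ne g_0(x)$. Otherwise the mean of $t$ of them would satisfy $\bar u^{\mathsf T}x-1>g_0(x)$.

A line meets $\{g_0<0\}$ in a bounded open interval or not at all. If $g_u$ gives a different answer for this line, then $u^{\mathsf T}x-1$ is positive at an endpoint of the interval or vanishes on all of it. So $g_u$ differs from $g_0$ at an endpoint or at the midpoint. Each oracle call therefore distinguishes $g_0$ from at most $3t$ of the functions $g_u$.

Suppose that the algorithm makes at most $T$ calls. Fix its random choices and answer up to $T$ calls according to $g_0$. For all but $3tT$ members $u$, this is also its run on $g_u$. An output $x\in F$ of this run is $\epsilon$-feasible for $g_u$ only if $g_u(x)\ne g_0(x)$, which holds for fewer than $t$ members. Averaging over $u$ and the random choices gives $(3T+1)t/N\ge2/3$, and the claim follows. □

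To match (1.1), we need a polytope in which sparse points cannot attain the maximum coordinate sum. Lower bounds on sparsity of order $\epsilon^{-2}\log m$ are known for games and for packing and covering problems [1, 12]. We give an explicit construction that also tracks $W$ and $V$.

**Theorem 5.2.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\epsilon\le1/10$, $W\ge2$, $1\le V\le W$ and $m\ge(W/\epsilon)^{16}$, and put*

$$\kappa=WV\epsilon^{-2}\log_2m.$$

*For every $r\ge\kappa^2$ there is a polytope $F\subset\mathbb R^r$ with at most $m$ rows, width at most $W$ and row width at most $V$, such that every algorithm that solves $F$ makes at least $r^{c_1\kappa}$ oracle calls in the worst case.*

*Proof.* Put $U=\max\{V,2\}$, $\beta=(U-1)/2$, $B=\lfloor W/U\rfloor$ and $\ell=\lfloor\frac12\log_2m\rfloor$. Let $\omega$ be the power of two with

$$\frac{\beta^2}{24\epsilon^2}\le\omega<\frac{\beta^2}{12\epsilon^2}.$$

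Then $\omega\ge2$, and $\alpha=2\beta/\sqrt{3\omega}$ satisfies $4\epsilon<\alpha<1$. The even integer $k=B\ell\omega$ satisfies $\kappa/3072\le k\le\kappa/48$.

Take a list $\Sigma$ of $\omega^4$ vectors in $\{\pm1\}^\omega$ such that the coordinates of a random member are uniform and four-wise independent. Such a list is obtained by evaluating all polynomials of degree at most three over the field with $\omega$ elements and keeping one bit of each value. For random $\sigma\in\Sigma$ and any $w\in\mathbb R^\omega$, we have $\mathbb E(\sigma^{\mathsf T}w)^2=\|w\|_2^2$ and $\mathbb E(\sigma^{\mathsf T}w)^4\le3\|w\|_2^4$. Hölder's inequality gives

$$\mathbb E|\sigma^{\mathsf T}w|\ge\|w\|_2/\sqrt3\ge\|w\|_1/\sqrt{3\omega}.\tag{5.1}$$

A *block* is a vector $z=(z^1,\dots,z^\ell)\ge0$ with $z^f\in\mathbb R^\omega$, subject to

$$e^{\mathsf T}z+\beta\sum_{f=1}^\ell\tau_f\,\sigma^{\mathsf T}(z^f-\bar ze)\le1\qquad(\sigma\in\Sigma,\ \tau\in\{\pm1\}^\ell),\tag{5.2}$$

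where $\bar z$ is the mean of all coordinates of $z$. The coefficients in (5.2) lie in $[1-2\beta,1+2\beta]$. They are thus at most $U$ in absolute value, and they are nonnegative if $U=2$. The point $e/(\ell\omega)$ satisfies (5.2) and has coordinate sum one.

Maximizing (5.2) over $\tau$, averaging over $\sigma$ and using (5.1), we get

$$e^{\mathsf T}z+\frac\alpha2\|z-\bar ze\|_1\le1.$$

If a fraction $\phi$ of the coordinates of $z$ vanish, then $\|z-\bar ze\|_1\ge2\phi\,e^{\mathsf T}z$. Hence

$$e^{\mathsf T}z\le\frac1{1+\alpha\phi}\le1-\frac{\alpha\phi}2.\tag{5.3}$$

Take $B$ separate blocks, which have $k$ coordinates in total. Divide $x_1,\dots,x_r$ into $k$ classes, each of size at least $d=\lfloor r/k\rfloor$. Define $F$ by substituting the sum over the $i$th class for the $i$th coordinate.

The number of rows is $B\omega^42^\ell\le(W/\epsilon)^8\sqrt m\le m$. Each block has coordinate sum at most one, so the width is at most $BU\le W$. Each row involves a single block, so the row width is at most $U$. If $V<2$, the matrix is nonnegative and the row width is one. Summing (5.3) over the blocks shows that

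$$e^{\mathsf T}x\le B(1-\alpha/4)<B(1-\epsilon)\quad\text{if }x\in F\text{ is nonzero on at most }k/2\text{ classes.}\tag{5.4}$$

Designate $d$ variables in each class, and consider the $d^k$ sets $S$ that contain one designated variable from every class. Each such set shares more than $k/2$ elements with at most $2^kd^{k/2}$ of them. A greedy choice therefore gives $N\ge(d/4)^{k/2}$ sets, any two of which share at most $k/2$ elements. Since $r\ge(48k)^2$, we have $d/4\ge\sqrt r$ and $N\ge r^{k/4}$.

For each chosen $S$, let $u_S$ equal $1/B$ on $S$ and $-M/B$ elsewhere. The point equal to $1/(\ell\omega)$ on $S$ and zero elsewhere lies in $F$, which verifies condition 1 of Lemma 5.1.

For $S\ne S'$, the mean of $u_S$ and $u_{S'}$ is $1/B$ on $S\cap S'$ and at most $(1-M)/(2B)$ elsewhere. Since $F$ is compact, its maximum over $F$ tends, as $M\to\infty$, to the maximum of $e^{\mathsf T}x/B$ over the points of $F$ supported on $S\cap S'$. By (5.4), condition 2 holds with $t=2$ for large $M$. Lemma 5.1 gives at least $r^{k/4}/10-1\ge r^{k/8}$ calls. □

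The same polytopes remain hard when $g$ is written down explicitly. The Gap Exponential Time Hypothesis (Gap-ETH) asserts that, for some constants $\gamma,\gamma'>0$, no randomized algorithm can distinguish in time $O(2^{\gamma N})$ between satisfiable 3-SAT formulas with $N$ variables and $O(N)$ clauses, and such formulas in which every assignment violates more than a fraction $\gamma'$ of the clauses.

We use the following result of Chalermsook et al. [7, Section 5.1]. Under Gap-ETH there is $c_0>0$ such that, for every sufficiently large fixed even $k$, no algorithm distinguishes in time $O(d^{c_0k})$ between graphs on $d$ vertices that contain a $k$-clique and those that contain no $(k/2)$-clique.

**Theorem 5.3.** *Assume Gap-ETH. There are constants $c_2,\kappa_0>0$ with the following property. Fix rational $\epsilon,W,V$ and an integer $m$ as in Theorem 5.2, with $\kappa\ge\kappa_0$. Then no algorithm finds an $\epsilon$-feasible solution in time $O(r^{c_2\kappa})$ on all instances with at most $m$ rows, width at most $W$, row width at most $V$, and an admissible $g$ given by an explicit formula of size $O(r^2\log r)$.*

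*Proof.* Given a graph on $d$ vertices, take the preceding polytope with $r=kd$. Denote its variables by $x_{iv}$, where $i$ is a class and $v$ is a vertex. Say that $(i,v)$ and $(i',v')$ *conflict* if $i\ne i'$ and $v,v'$ are equal or nonadjacent. Define the convex function

$$g(x)=\frac1B\max\Big\{\frac{\|x\|_1}2,\ \ e^{\mathsf T}x-M\sum_{\text{conflicts}}\min\{x_{iv},x_{i'v'}\}\Big\}-1.$$

If $v_1,\dots,v_k$ form a clique, then the point with $x_{iv_i}=1/(\ell\omega)$ and all other coordinates zero is feasible. So $g$ is admissible in this case.

Suppose instead that there is no $(k/2)$-clique and that some $x\in F$ has $g(x)\ge-\epsilon$. Since $e^{\mathsf T}x\le B$, the second term of the maximum must be at least $B(1-\epsilon)$. Hence every conflicting pair contains a coordinate that is at most $B/M$.

Set all coordinates of size at most $B/M$ to zero, and call the result $x'$. Its support has no conflict and therefore meets fewer than $k/2$ classes. With $\rho=rB/M$, we have $\|x-x'\|_1\le\rho$ and thus $x'\in(1+U\rho)F$. By (5.4),

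$$B(1-\epsilon)\le e^{\mathsf T}x\le\rho+(1+U\rho)B(1-\alpha/4).$$

Since $\alpha>4\epsilon$, this is impossible for $M=Cr$, where $C$ is a large integer depending only on the fixed parameters.

We could thus distinguish the two kinds of graphs by running the supposed algorithm for its time bound and checking its output. As $k\ge\kappa/3072$, this contradicts the cited result when $c_2$ is small enough and $\kappa_0$ is large enough. □

The last two theorems use specially built polytopes. For packing constraints, the width forces a lower bound on each individual polytope.

**Theorem 5.4.** *Let $\bar A\ge0$, let $W$ be the width of $F$, and let $0<\epsilon\le1/2$. Every algorithm that solves $F$ makes at least $e^{W/33}/20-1$ oracle calls in the worst case.*

*Proof.* Rescale the variables so that $a_j=1$ for all $j$. Then $F\subset[0,1]^r$, and $W=e^{\mathsf T}\tilde x\le r$ for some $\tilde x\in F$.

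For $\sigma\in\{\pm1\}^r$, setting $\tilde x_j$ to zero wherever $\sigma_j=-1$ gives another point of $F$. For at least one of $\sigma$ and $-\sigma$, this point has coordinate sum at least $W/2$. Let $\mathcal U$ consist of the vectors $2\sigma/W$ for all $\sigma$ with this property. Then $N\ge2^{r-1}$, and condition 1 of Lemma 5.1 holds.

Put $t=\lceil2^re^{-W/33}\rceil$. Since $2^re^{-W/33}\ge1$, we have $N/t\ge e^{W/33}/4$. If $t>N$, the asserted bound is negative, so assume $t\le N$.

Let $\bar\sigma$ be the mean of $t$ distinct sign vectors, and let $x\in F$. Jensen's inequality and $\|x\|_2^2\le W$ give

$$\exp\Big(\frac{\bar\sigma^{\mathsf T}x}4\Big)\le\frac1t\sum_{\sigma\in\{\pm1\}^r}\exp\Big(\frac{\sigma^{\mathsf T}x}4\Big)=\frac{2^r}t\prod_j\cosh\frac{x_j}4\le\exp\Big(\frac W{33}+\frac W{32}\Big).$$

Hence $2\bar\sigma^{\mathsf T}x/W<1/2\le1-\epsilon$. This is condition 2, and Lemma 5.1 applies. □

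Theorems 4.2 and 5.4 together show that, for every packing polytope and fixed $\epsilon\le1/2$, the number of oracle calls needed for admissible $g$ lies between $2^{\Omega(W)-O(1)}$ and $2^{O(W\log m\log r)}$. We do not know whether a comparable quantity, computable by linear programming, describes every individual polytope when $\bar A$ has negative entries. Nor do we know whether the dependence on $s$ in Theorem 4.2 is optimal. Our results are worst-case estimates, and we have not tested the algorithm numerically.

## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications* **199** (1994), 339–355.

[2] S. Arya, G. D. da Fonseca and D. M. Mount. Economical convex coverings and applications. *SIAM Journal on Computing* **53** (2024).

[3] N. Bansal, A. Laddha and S. S. Vempala. A unified approach to discrepancy minimization. arXiv:2205.01023, 2022.

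[4] I. Bárány and Z. Füredi. Computing the volume is difficult. *Discrete & Computational Geometry* **2** (1987), 319–326.

[5] S. Barman. Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. *SIAM Journal on Computing* **47** (2018), 960–981.

[6] M. Bernasconi, M. Castiglioni, A. Celli and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.

[7] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, Dominating Set, and more. *Proceedings of FOCS*, 2017. Full version arXiv:1708.04218.

[8] A. Deligkas, J. Fearnley, T. Melissourgos and P. G. Spirakis. Approximating the existential theory of the reals. *Journal of Computer and System Sciences* **125** (2022), 106–128.

[9] V. Goyal and R. Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters* **41** (2013), 191–196.

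[10] N. J. A. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. *Proceedings of SODA*, 2014.

[11] R. J. Hillestad and S. E. Jacobsen. Linear programs with an additional reverse convex constraint. *Applied Mathematics and Optimization* **6** (1980), 257–269.

[12] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* **44** (2015), 1154–1172.

[13] T. Kuno and T. Ishihama. A convergent conical algorithm with ω-bisection for concave minimization. *Journal of Global Optimization* **61** (2015), 203–220.

[14] A. Levy, H. Ramadas and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *Proceedings of IPCO*, 2017.

[15] R. J. Lipton, E. Markakis and A. Mehta. Playing large games using simple strategies. *Proceedings of the ACM Conference on Electronic Commerce*, 2003.

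[16] M. Locatelli. Finiteness of conical algorithms with ω-subdivisions. *Mathematical Programming* **85** (1999), 593–616.

[17] S. Mittal and A. S. Schulz. An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming* **141** (2013), 103–120.

[18] H. Nagai and T. Kuno. A conical branch-and-bound algorithm for a class of reverse convex programs. University of Tsukuba.

[19] V. Reis and T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.

[20] H. Tuy. Concave programming under linear constraints. *Soviet Mathematics* **5** (1964), 1437–1440.

[21] H. Tuy. Monotonic optimization: problems and solution approaches. *SIAM Journal on Optimization* **11** (2000), 464–494.
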